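# Burst Mixture Mechanism: Optimal Communication for Real Summation with Pure Differential Privacy in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated learning repeatedly sums real numbers held by different participants. In the *shuffle model*, the participants do so by sending anonymous messages to an untrusted server. Under approximate differential privacy (DP), a constant number of messages per participant gives the accuracy of a trusted curator. Under *pure* DP, the cost of this accuracy has remained open. For $n$ participants and constant $\epsilon$, the best known protocol sends $O(\log^3 n)$ messages per participant in expectation, and the known communication lower bound does not apply to expected cost.

We determine this cost. The *burst mixture mechanism* (BMM) satisfies $\epsilon$-DP and has $1+o(1)$ times the mean squared error of the Laplace mechanism. For constant $\epsilon$, each participant sends $O(\log n/\log\log n)$ messages and $O(\log n)$ bits in the worst case. The number of bits is optimal. The number of messages is optimal, even in expectation and with an arbitrary server, among protocols whose messages have at most $(1-c)\log_2 n$ bits, for any fixed $c>0$. Our message bounds also match in their dependence on $\epsilon$.

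## 1 INTRODUCTION

To train a model on distributed data, a server needs sums of the participants' gradients. A trusted server can release the sum of $n$ values in $[0,1]$ with $\epsilon$-DP and mean squared error $2/\epsilon^2$, by adding Laplace noise [9]. If each participant's report must be private on its own, the squared error grows linearly in $n$ [6]. The shuffle model [5, 7, 10] lies between these settings. Each participant sends messages through an anonymous channel, and privacy is required of the multiset that the server receives.

Under approximate DP, summation in this model is well understood. Each participant rounds her value, adds a share of the noise, and splits the result into a constant number of random additive shares. With high probability, the shuffled shares reveal essentially only their sum [3, 14, 15].

Pure DP allows no exceptional event, which makes it much harder to achieve. For example, suppose that every share received by the server happens to be zero. The server then knows that every noisy value was zero. The same problem arises whenever the shares fall in a short arithmetic progression. A pure protocol must keep the likelihood ratio bounded on all such views.

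Ghazi et al. [11] gave the first accurate pure protocol for real summation, with $O_\epsilon(\log^3 n)$ messages per participant, and left the optimal communication open. Ghazi, Kumar and Manurangsi [12] obtained squared error $O(1/\epsilon^2)$ with $O(\log^3 n/\epsilon)$ messages in expectation. They asked whether optimal error is possible with $O(\log n/\epsilon)$ messages in the *worst case*, even for binary inputs. They also asked whether any lower bound holds for the *expected* number of messages.

**Our Contributions.** Let

$$k^*(n,\epsilon):=\frac{\ln n}{\ln\left(2+\frac{\ln n}{\ln(2/\epsilon)}\right)}.$$

This is $\Theta(\log n/\log\log n)$ for constant $\epsilon$, and $\Theta(\log n)$ for polynomially small $\epsilon$.

First, we propose BMM, which attains the Laplace error up to a factor $1+o(1)$. It sends $O(k^*)$ messages of $O(\log\log n)$ bits each, in the worst case. For constant $\epsilon$, this reduces the communication from $O(\log^3 n\log\log n)$ bits to the optimal $O(\log n)$.

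Second, we prove that $\Omega(k^*)$ messages are necessary in expectation. The bound holds even for squared error $n^{1-c}$ and messages of $(1-c)\log_2 n$ bits. Under approximate DP, $1+o(1)$ messages of about $\frac12\log_2 n$ bits suffice [13], so the two notions are separated.

These results settle the bit complexity of pure real summation for constant $\epsilon$, and its message complexity for the stated message lengths. They answer the first question of [12] using $O(\log\log n)$-bit messages, and the second for real inputs. The results are asymptotic, and our constants are very large.

## 2 PRELIMINARIES

### 2.1 Negative Binomial Distribution

For $\nu>0$ and $0<\lambda<1$, the distribution $\mathrm{NB}(\nu,\lambda)$ has generating function $\big((1-\lambda)/(1-\lambda t)\big)^\nu$. The sum of $n$ independent $\mathrm{NB}(1/n,\lambda)$ variables is therefore geometric. The difference of two independent such sums has probability proportional to $\lambda^{|s|}$ at $s\in\mathbb Z$, and variance $2\lambda/(1-\lambda)^2$.

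### 2.2 Multisets and Convolution

We identify a multiset over a finite alphabet $\Sigma$ with its vector of multiplicities. For measures $F,G$ on multisets, $FG$ denotes their convolution. Thus, a product of probability measures is the law of a union of independent multisets. We write $F\preceq G$ if $F(V)\le G(V)$ for every $V$. Convolution with a nonnegative measure preserves this order.

### 2.3 Pure Differential Privacy in the Shuffle Model

A protocol consists of a randomizer and a server. A participant with input $x$ sends a multiset with law $R_x$. The server observes only the union of the $n$ multisets, called the *view*. As in [11, 12], all participants follow the protocol and keep their randomness secret.

**Definition 1 (Pure shuffle DP [7, 9]).** *A protocol satisfies $\epsilon$-DP if $\prod_i R_{x_i}\preceq e^\epsilon\prod_i R_{x'_i}$ whenever $x$ and $x'$ differ in one entry.*

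## 3 BURST MIXTURE MECHANISM

Section 3.1 states the problem, and Section 3.2 presents BMM. Section 3.3 analyzes its encoding, and Section 3.4 derives its privacy and utility. Section 3.5 gives the matching lower bounds. All deferred proofs are in Appendix A.

### 3.1 Real Summation with Pure Privacy

Participant $i$ holds $x_i\in[0,1]$, and the server outputs an estimate $\mathcal A(V)$ from the view $V$. The error is

$$Err=\sup_{x\in[0,1]^n}\mathbb E\Big(\mathcal A(V)-\sum_i x_i\Big)^2.$$

Each message costs $\lceil\log_2|\Sigma|\rceil$ bits.

### 3.2 Burst Mixture Encoding

We first encode a residue modulo a prime $Q$. Let $q,\zeta\in(0,1/2]$, and let $L$ satisfy

$$\max\{L_0,\ \ln(Q/(q\zeta))\}\le L\le Q,\tag{1}$$

where $L_0$ is a sufficiently large absolute constant. With $C_0=10^{10}$, define

$$\Lambda=2+\frac{L}{\ln(L/\zeta)},\qquad m=\Big\lceil\frac{C_0L}{\ln\Lambda}\Big\rceil,\qquad d=\lceil 8L^9\rceil.$$

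The alphabet is $[d]$. Put $\omega=e^{2\pi i/Q}$, and fix values $v_1,\dots,v_d\in\mathbb Z_Q$ such that

$$\Big|\frac1d\sum_{a=1}^d\omega^{\xi v_a}\Big|\le\beta:=L^{-4}\qquad\text{for all }\xi\in\mathbb Z_Q\setminus\{0\}.\tag{2}$$

Such values exist by Lemma 4. The *value* of a multiset $T$ is $v(T)=\sum_{a\in T}v_a$.

**Algorithm 1: Burst mixture encoding**

*Input:* $y\in\mathbb Z_Q$.

1. With probability $1-q$, output $7m$ independent uniform symbols, conditioned on their value being $y$.
2. Otherwise, output $6m$ independent uniform symbols and a *burst*, which consists of $m$ copies of one more uniform symbol.

Let $E_y$ be the output law. Line 1 is a small-alphabet version of additive sharing [15]. Line 2 ignores the input. Although it is rarely executed, it is by far the likeliest explanation of any view in which some symbol is unusually frequent.

We now give the full mechanism. It takes a noise parameter $\epsilon_0\in[n^{-2},1]$ and a slack $\eta\in[n^{-3},1]$. Choose a prime $Q\in[n^4,2n^4]$, and set

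$$q=n^{-4},\qquad L=13\ln n,\qquad \zeta=\frac{\eta}{20L},\qquad \lambda=\frac{n}{n+\epsilon_0}.$$

These parameters satisfy (1) for large $n$.

**Algorithm 2: Participant procedure of BMM**

*Input:* $x\in[0,1]$.

1. Set $u=\lfloor nx\rfloor+1$ with probability $nx-\lfloor nx\rfloor$, and $u=\lfloor nx\rfloor$ otherwise.
2. Let $N$ be the difference of two independent $\mathrm{NB}(1/n,\lambda)$ samples.
3. With probability $q$, add a uniform residue modulo $Q$ to $N$.
4. Send a sample from $E_{u+N\bmod Q}$.

**Algorithm 3: Server procedure of BMM**

*Input:* the view $V$.

1. Let $s$ be the representative of $v(V)$ in $(-Q/2,Q/2)$.
2. Output $s/n$, clipped to $[0,n]$.

Line 1 of Algorithm 1 can be implemented by rejection sampling, with $O(Q)$ trials in expectation. Hence BMM runs in expected time polynomial in $n$.

### 3.3 Burst Mixtures Reveal Only the Sum

The basis of our analysis is a multiplicative guarantee that holds on every view.

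**Theorem 1.** *Assume (1) and (2). If $y,y'\in\mathbb Z_Q^d$ have the same sum, then*

$$\prod_{i=1}^d E_{y_i}\preceq e^{\zeta}\prod_{i=1}^d E_{y'_i}.$$

The proof distinguishes two kinds of multisets. If no symbol is too frequent, then all inputs with the right sum explain the multiset almost equally well. Otherwise, the frequent symbols may favor some inputs over others. We bound this effect in terms of the number of occurrences of frequent symbols. We then show that grouping those occurrences into bursts gives an input-independent explanation of much greater weight.

### 3.4 Theoretical Analysis of Burst Mixture Mechanism

**Theorem 2.** *Let $n$ be sufficiently large. In BMM, changing one input from $x$ to $x'$ changes the probability of every view by a factor of at most $\exp(\epsilon_0|x-x'|+\eta)$. Moreover,*

$$Err\le\frac{2}{\epsilon_0^2}\Big(1+\frac3n\Big).$$

*Each participant sends exactly $7m=O(k^*(n,\eta))$ messages of $O(\log\log n)$ bits.*

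Take $\eta=\epsilon/\ln n$ and $\epsilon_0=\epsilon-\eta$. Since $k^*(n,\epsilon/\ln n)=O(k^*(n,\epsilon))$, we obtain the following.

**Corollary 1.** *For every $\epsilon\in[1/n,1]$, BMM satisfies $\epsilon$-DP with $Err\le(2+o(1))/\epsilon^2$. Each participant sends $O(k^*(n,\epsilon))$ messages of $O(\log\log n)$ bits in the worst case.*

### 3.5 Optimality

**Theorem 3.** *Fix $c\in(0,1)$, and let $n$ be sufficiently large. Consider a protocol with $|\Sigma|\ge2$ and $Err\le n^{1-c}$, in which a participant sends at most $k$ messages in expectation on every input.*

1. *We have $k\log|\Sigma|=\Omega_c(\log n)$.*
2. *If the protocol satisfies $\epsilon$-DP for some $\epsilon\in[1/n,1]$, and $|\Sigma|\le n^{1-c}$, then $k=\Omega_c(k^*(n,\epsilon))$.*

Part 1 is a standard entropy bound and does not use privacy. Part 2 is the new lower bound.

To prove it, we first show that every accurate protocol over such an alphabet has a hidden additive structure, whatever the server computes. One can assign an angle to each symbol so that a participant's angles nearly add up to $2\pi x$. If there are few messages, many small integer multiples of their angles are simultaneously close to zero. The corresponding multiples of $2\pi x$ must then be close to zero as well, which reveals information about $x$.

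**Corollary 2.** *Fix $c\in(0,1/2)$, and consider $\epsilon$-DP real summation with $Err\le3/\epsilon^2$. For $n^{-1/2+c}\le\epsilon\le1$, the optimal number of messages of at most $(1-c)\log_2 n$ bits is $\Theta_c(k^*(n,\epsilon))$. For constant $\epsilon\le1$, the optimal number of bits is $\Theta(\log n)$, with no restriction on message length. Both statements hold for expected cost and for worst-case cost.*

## 4 FEDERATED LEARNING WITH BURST MIXTURE MECHANISM

In a round of federated learning, participant $i$ holds a clipped gradient $g_i\in\mathbb R^D$ with $\|g_i\|_2\le1$. She runs BMM independently on each value $(1+g_{i,j})/2$, and tags the messages with the coordinate $j$. The server undoes this affine map.

**Theorem 4.** *For large $n$, $D\le n$ and $\epsilon\in[1/n,1]$, this procedure can be made $\epsilon$-DP with expected squared $\mathcal L_2$ error at most $(8+o(1))D^2/\epsilon^2$. Each participant sends $O(D\log n)$ messages of $O(\log D+\log\log n)$ bits.*

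The error matches that of a trusted server adding Laplace noise to each coordinate. For comparison, running [12] on each coordinate with budget $\epsilon/D$ gives error $O(D^3/\epsilon^2)$ with $O(D^2\log^3 n/\epsilon)$ expected messages. Multiple training rounds are handled by the usual composition of pure DP.

## 5 RELATED WORK

**Split and mix [3, 14, 15].** Ishai et al. [15] introduced summation by shuffled additive shares. Balle et al. [3] and Ghazi et al. [14] showed that a constant number of shares suffices for inverse-polynomial statistical distance. Our combination of rounding, negative binomial noise and modular summation follows [3]. These results give approximate DP.

**Pure protocols [8, 11, 12].** Using a rare, input-independent component to protect extreme views is an idea of [11], also used in [12]. Both papers handle real inputs by running a binary protocol on each bit. Cheu and Yan [8] instead emulate secure aggregation with multiplicative error, at a communication cost polynomial in $n$. Theorem 1 is an emulation of this kind.

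**Rounding as part of the noise [4].** Bao et al. analyze a hidden rounding coin together with additive integer noise, as a mixture of two shifted distributions. We use this technique in Theorem 2, where it removes any separate privacy cost for rounding.

**Lower bounds [2, 11].** Balcer and Cheu [2] showed that pure single-message protocols are no more accurate than local ones. Ghazi et al. [11] proved $k^2\log|\Sigma|=\Omega_\epsilon(\log n)$ for binary summation, where $k$ is the worst-case number of messages. We use their observation that pure DP bounds ratios of generating functions.

**Comparisons with BMM.** BMM improves the real summation protocols of [8, 11, 12] in both messages and bits. The lower bound of [11] does not cover expected cost, and gives only a constant once $|\Sigma|=n^{\Omega(1)}$. Theorem 3 covers expected cost and remains tight for alphabets as large as $n^{1-c}$. Unlike the bound of [11], it relies on the inputs being real.

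## 6 CONCLUSION

For constant $\epsilon$, real summation with pure DP and Laplace accuracy costs $\Theta(\log n)$ bits per participant in the shuffle model. With messages of at most $(1-c)\log_2 n$ bits, it costs $\Theta(\log n/\log\log n)$ messages. BMM attains both bounds at once. We do not determine the number of messages needed when messages are longer. Making the constants practical is another direction for future work.

## Appendix A PROOFS

### A.1 Proof of Theorem 1

Define

$$P=14\lceil\Lambda^{1/3}\rceil,\qquad \tau=\exp\Big(-\frac{m}{51200P^2}\Big),\qquad \kappa=\frac{dQ^4}{q}\Big(\frac{14}{P}\Big)^m.$$

For $L\ge L_0$, we have

$$80P\le L,\quad 2Lm\le d,\quad m\ln L\ge2L,\quad \tau\le(\zeta/L)^{15},\quad d\kappa\le\zeta/L.\tag{3}$$

The first three inequalities follow from $2\le\Lambda\le L$. For the fourth, put $\ell=\ln(L/\zeta)\le2L$, so that $\Lambda\le5L/\ell$. Since $P\le28\Lambda^{1/3}$ and $\ln\Lambda\le2\Lambda^{1/3}$,

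$$\frac m{P^2}\ge\frac{C_0L}{1568\Lambda}\ge\frac{C_0\ell}{7840}\ge15\cdot51200\,\ell.$$

The fifth follows from $(P/14)^m\ge e^{C_0L/3}$ and (1).

We use the following lemma, proved in Appendix A.2.

**Lemma 1 (Mixing).** *Let $d/2\le r\le d$. Let $W$ be a multiset of $3rm$ symbols, each of multiplicity at most $Pm$. Arrange $W$ uniformly at random in $r$ rows of $3m$ cells, and let $Y\in\mathbb Z_Q^r$ list the values of the rows. Then every $u\in\mathbb Z_Q^r$ with $\sum_i u_i=v(W)$ satisfies*

$$\big|Q^{r-1}\Pr[Y=u]-1\big|\le\zeta/L.$$

**Expanding the mixture.** Let $U$ be the law of one uniform symbol, and $B$ the law of a burst. Set

$$S_y(T)=Q\cdot\mathbf 1[v(T)=y]\cdot U^{7m}(T),\qquad \widetilde E_y=(1-q)S_y+qBU^{6m}.$$

By Fourier inversion and (2), the mass of $S_y$ differs from $1$ by at most $Q\beta^{7m}\le e^{-55L}$. Hence $\prod_iE_{y_i}$ and $\prod_i\widetilde E_{y_i}$ agree pointwise within a factor $e^{\zeta/L}$.

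For $J\subseteq[d]$, put $w_J=q^{|J|}(1-q)^{d-|J|}$ and $N_J=(7d-|J|)m$. Then

$$\prod_i\widetilde E_{y_i}=\sum_Jw_JB^{|J|}F_J,\qquad\text{where }F_J=U^{6m|J|}\prod_{i\notin J}S_{y_i}.$$

Consider a table in which row $i$ has $6m$ cells if $i\in J$, and $7m$ cells otherwise. Arrange a multiset $V$ of size $N_J$ uniformly at random in this table. Then $F_J(V)=\rho_J(V)U^{N_J}(V)$, where

$$\rho_J(V)=Q^{d-|J|}\Pr[\text{row }i\text{ has value }y_i\text{ for every }i\notin J].$$

Let $\rho_J^*=1$ for $J\ne\emptyset$, and let $\rho^*_\emptyset(V)=Q\cdot\mathbf 1[v(V)=\sum_iy_i]$. Define

$$F_J^*(V)=\rho_J^*(V)U^{N_J}(V),\qquad I=\sum_Jw_JB^{|J|}F_J^*.$$

The measure $I$ depends on $y$ only through $\sum_iy_i$. We compare $F_J(V)$ with $F_J^*(V)$. They are equal if $J=[d]$, so assume $J\ne[d]$. Call a symbol *heavy* if its multiplicity in $V$ exceeds $Pm$.

**Case 1: no symbol is heavy.** Condition on all cells other than the first $3m$ of each row, and apply Lemma 1. The row values are uniform subject to having total $v(V)$, up to relative error $\zeta/L$. Therefore

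$$|F_J(V)-F_J^*(V)|\le(\zeta/L)F_J^*(V).\tag{4}$$

**Case 2: some symbol is heavy.** Let $hm$ be the total number of occurrences of heavy symbols, so that $h>P\ge28$. We claim that

$$\max\{\rho_J(V),\rho_J^*(V)\}\le Q^{\min\{h,\,d-|J|\}}.\tag{5}$$

Clearly $\rho_J^*\le Q$ and $\rho_J\le Q^{d-|J|}$. It remains to show that $\rho_J\le Q^h$ when $h\le d$.

Condition on the locations of the heavy symbols. At most $h/3$ rows contain more than $3m$ of them. In each other row, select the first $3m$ cells that hold non-heavy symbols, and condition on all unselected cells. Lemma 1 applies to the selected cells, which occupy at least $2d/3$ rows. At least $d-|J|-h/3$ of these rows have prescribed values, and the constraint on the total determines at most one of them. Thus $\rho_J\le2Q^{h/3+1}\le Q^h$, which proves (5).

Let $t=\lceil\min\{h,d-|J|\}/4\rceil$, so that $1\le t\le d-|J|$. Since

$$\sum_{a\text{ heavy}}\lfloor V_a/(2m)\rfloor\ge h/4,$$

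we can remove $t$ bursts from $V$ while keeping at least half the copies of each heavy symbol.

Removing a symbol of current multiplicity $b$ from a multiset of current size $N$ multiplies its probability under uniform sampling by $db/N$. Here $b\ge Pm/2$ and $N\le7dm$, so each factor is at least $P/14$. The removed bursts have probability at least $d^{-t}$ under $B^t$. Consequently,

$$(B^tU^{N_J-tm})(V)\ge d^{-t}(P/14)^{tm}\,U^{N_J}(V).$$

The right side of (5) is at most $Q^{4t}$, so

$$|F_J(V)-F_J^*(V)|\le(q\kappa)^t(B^tU^{N_J-tm})(V).\tag{6}$$

**Summing the errors.** For each $J$ and each $1\le t\le d-|J|$, fix a superset $J_t$ of $J$ with $t$ more elements. Then $q^tw_J\le w_{J_t}$ and $U^{N_J-tm}=F^*_{J_t}$. For a given $t$, any set equals $J_t$ for at most $d^t$ sets $J$. By (4), (6) and (3),

$$\Big|\prod_i\widetilde E_{y_i}-I\Big|\preceq\frac\zeta LI+\sum_J\sum_{t=1}^{d-|J|}\kappa^tw_{J_t}B^{|J_t|}F^*_{J_t}\preceq\Big(\frac\zeta L+\sum_{t\ge1}(d\kappa)^t\Big)I\preceq\frac{3\zeta}LI.$$

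The same bound holds for $y'$, with the same $I$. The likelihood ratio is therefore at most

$$e^{2\zeta/L}\cdot\frac{1+3\zeta/L}{1-3\zeta/L}\le e^\zeta.\qquad\square$$

### A.2 Proof of Lemma 1

Split the columns into three layers of width $m$, and condition on the multiset in each layer. The layers are then independent uniform arrangements. Let $\mu$ be the law of the row values within one layer, and let $\widehat\mu(\xi)=\sum_u\mu(u)\omega^{\xi\cdot u}$.

We expose the cells of the layer one at a time. As long as at least $\delta rm$ symbols remain, each symbol makes up a fraction at most

$$\frac{Pm}{\delta rm}\le\frac{2P}{\delta d}\tag{7}$$

of the remaining multiset.

**Step 1: a bound on the Fourier mass.** Fix a set $S$ of $s$ rows, and fill these rows first. Call a row *late* if fewer than $r/L$ rows are unfilled when it starts. Fewer than $r/L$ rows are late, and none of the first $s$ is late unless $s>r/2$. So at most $2s/L$ rows of $S$ are late.

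A row that is not late is drawn from $N\ge rm/L\ge m^2$ symbols. Each outcome is at most $\prod_{j<m}(1-j/N)^{-1}\le2$ times as likely as under sampling with replacement. By (7) and Lemma 5, the row takes any prescribed value with conditional probability at most $4L^4/Q$.

Hence the rows of $S$ take any prescribed values with probability at most

$$(4L^4/Q)^sQ^{2s/L}\le(30L^4/Q)^s.$$

Parseval's identity for the marginal on $S$ gives

$$\sum_{\xi:\ \mathrm{supp}(\xi)\subseteq S}|\widehat\mu(\xi)|^2\le(30L^4)^s.\tag{8}$$

**Step 2: a bound on each coefficient.** Suppose that the most frequent entry of $\xi$ occurs $r-s$ times, where $s\ge1$. Take a maximal family of disjoint pairs of rows with different entries. The unpaired rows all have the same entry, so there are at least $s/2$ pairs. Keep $\lceil s/4\rceil$ of them. These use at most $3r/4$ rows.

For each kept pair of rows $i,j$, pair their cells column by column. Given the unordered contents of all cell pairs, and all other cells, the orders within the pairs are independent and uniform. A cell pair holding $\{a,b\}$ contributes to $\widehat\mu(\xi)$ a factor of modulus

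$$\big|\cos\big(\pi(\xi_i-\xi_j)(v_a-v_b)/Q\big)\big|.$$

Thus $|\widehat\mu(\xi)|$ is at most the expected product of at least $sm/4$ such nonnegative factors.

Expose the cell pairs one by one. By (7) with $\delta=1/4$, the second symbol of a pair takes each value with conditional probability at most $8P/d$. By Lemma 6, each factor has conditional mean at most $1-1/(12800P^2)$. Therefore

$$|\widehat\mu(\xi)|\le\tau^s.\tag{9}$$

**Step 3: inversion.** Let $\mu_1,\mu_2,\mu_3$ be the laws of the three layers. Then

$$\Pr[Y=u]=Q^{-r}\sum_\xi\omega^{-\xi\cdot u}\,\widehat\mu_1(\xi)\widehat\mu_2(\xi)\widehat\mu_3(\xi).$$

Since $\sum_iu_i=v(W)$, a summand is unchanged when a constant vector is added to $\xi$. From each class of $Q$ vectors, choose one in which $0$ is a most frequent entry. The zero vector contributes $1$. Group the others by their support, apply (9) to the third layer, and apply Cauchy–Schwarz and (8) to the first two. By (3),

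$$\big|Q^{r-1}\Pr[Y=u]-1\big|\le\sum_{s\ge1}\binom rs(30L^4\tau)^s\le60dL^4\tau\le\zeta/L.$$

Averaging over the conditioning completes the proof. $\square$

### A.3 Proof of Theorem 2

**Privacy.** Suppose that participant 1 changes her input. Condition on the rounded values $u_2,\dots,u_n$, and define $G_s=E_s\prod_{i\ge2}E_{u_i}$ for $s\in\mathbb Z_Q$.

Let $Z\in\mathbb Z_Q$ be the total noise, and let $f$ be its mass function. Since $Z$ contains an independent two-sided geometric summand, $f(s\pm1)\le f(s)/\lambda$. Line 3 of Algorithm 2 ensures that $f(s)\ge q/Q$.

Let $t$ count the participants whose noise is nonzero. We move the noise to participant 1, one participant at a time. Each move changes two encoded values and preserves their sum. As $n\ge d$, we can apply Theorem 1 to any $d$ participants that include these two. Given $u_1$ and all the noise, the law of the view is therefore within a factor $e^{\zeta t}$ of $G_{u_1+Z}$.

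The variable $t$ is a sum of independent indicators, and

$$\mathbb Et\le2\ln\frac1{1-\lambda}+nq\le L.$$

Thus $\mathbb Ee^t\le e^{2L}$. Since $\zeta\le1/2$, for every $s$ we have

$$\mathbb E\big[e^{\zeta t}\mathbf 1[t>8L]\big]\le e^{-4L}\,\mathbb Ee^t\le e^{-2L}\le\zeta q/Q\le\zeta f(s).$$

Splitting according to whether $t\le8L$ gives

$$\mathbb E\big[e^{\zeta t}\mathbf 1[Z=s]\big]\le e^{9L\zeta}f(s),\qquad\mathbb E\big[e^{-\zeta t}\mathbf 1[Z=s]\big]\ge e^{-9L\zeta}f(s).$$

On input $x$, the law of the view is therefore within a factor $e^{9L\zeta}$ of $\sum_sf_x(s)G_s$, where $f_x(s)=\mathbb E f(s-u_1)$.

Following [4], we treat $f_x$ as a mixture of two adjacent shifts. As a function of $nx$, the quantity $f_x(s)$ linearly interpolates the values $f(s-u)$ at the integers $u$. Adjacent values have ratio at most $1/\lambda$. Hence $\ln f_x(s)$ is Lipschitz in $x$ with constant $n(1/\lambda-1)=\epsilon_0$. The total privacy loss is at most

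$$\epsilon_0|x-x'|+18L\zeta\le\epsilon_0|x-x'|+\eta.$$

**Error.** Except with probability $2nq$, no participant sends a burst or adds a uniform residue. The total noise from Line 2 has magnitude below $Q/4$, except with probability $2\lambda^{Q/4}\le2e^{-n/8}$. Outside these events there is no wraparound, because $\sum_iu_i\le n^2\le Q/4$.

Rounding is unbiased and independent of the noise. Clipping never increases the error, and it bounds the squared error by $n^2$. Thus

$$Err\le\frac{2\lambda}{n^2(1-\lambda)^2}+\frac1{4n}+n^2\big(2nq+2e^{-n/8}\big)\le\frac2{\epsilon_0^2}\Big(1+\frac3n\Big).$$

**Communication.** We have $\log d=O(\log\log n)$ and $\ln(L/\zeta)=\Theta(\ln(2/\eta)+\ln\ln n)$. It follows that

$$\ln\Lambda=\Theta\Big(\ln\Big(2+\frac{\ln n}{\ln(2/\eta)}\Big)\Big).$$

This is immediate if $\ln(2/\eta)\ge\ln\ln n$. Otherwise, both sides are $\Theta(\ln\ln n)$. Hence $m=O(k^*(n,\eta))$. $\square$

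### A.4 Proof of Theorem 3

Throughout, $x$ is uniform on $[0,1]$ and $T\sim R_x$. We write $\mathrm H$ for entropy in nats. A nonnegative integer variable with mean at most $b$ has entropy at most $1+\ln(1+b)$.

**Part 1.** Draw the inputs independently, and reveal every participant's multiset separately. The inputs remain independent, so $Err\ge n\,\mathbb E\,\mathrm{Var}(x\mid T)$. The differential entropy of $x$ given $T$ is at least $-\mathrm H(T)$. Since the Gaussian maximizes entropy for a given variance, Jensen's inequality gives

$$Err\ge\frac{n\,e^{-2\mathrm H(T)}}{2\pi e}.$$

The claim follows from $\mathrm H(T)\le1+k+k\ln|\Sigma|$.

**Part 2.** We use two lemmata, proved in Appendices A.5 and A.6. Call a randomizer *$\gamma$-additive* if there are real numbers $\theta_0$ and $(\theta_a)_{a\in\Sigma}$ such that

$$\mathbb E\big|e^{i\theta(T)}-e^{2\pi ix}\big|^2\le\gamma,\qquad\text{where }\theta(T)=\theta_0+\sum_{a\in T}\theta_a.$$

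**Lemma 2.** *The randomizer of every protocol with at most $k$ expected messages is $\gamma$-additive for*

$$\gamma=\frac8n\Big(4\pi^2Err+|\Sigma|\big(1+\ln(1+nk)\big)\Big).$$

**Lemma 3.** *Suppose that an $\epsilon$-DP protocol with at most $k$ expected messages has a $\gamma$-additive randomizer, where $0<\gamma\le1$. Put $\bar k=k+1$. Then, for every $\varrho\in(0,1)$,*

$$\varrho^{2\bar k}\le1-e^{-\epsilon}+3\gamma^{1/4}\Big(\frac{1+\varrho}{1-\varrho}\Big)^{2\bar k}.$$

We may assume that $\bar k\le\ln n$, since $k^*=O(\log n)$. By Lemma 2, we can take $\gamma=n^{-c/2}$. Define

$$b=\max\{1-e^{-\epsilon},\gamma^{1/4}\},\qquad\ell=\ln(1/b).$$

For large $n$, we have $b\le1-1/e$. Since $\epsilon\ge1/n$, we also have $\ell=\Omega_c(\ln(2/\epsilon))$.

Apply Lemma 3 with $\varrho=e^{-\ell/(4\bar k)}$, so that $\varrho^{2\bar k}=\sqrt b$. We have $\sqrt b-b\ge\sqrt b/5\ge\gamma^{1/8}/5$, and

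$$\frac{1+\varrho}{1-\varrho}=\coth\frac{\ell}{8\bar k}\le1+\frac{8\bar k}\ell.$$

It follows that

$$2\bar k\,\ln\Big(1+\frac{8\ln n}{\ell}\Big)\ge\frac c{16}\ln n-\ln15.$$

Hence $\bar k=\Omega_c(k^*(n,\epsilon))$. Since $k^*\to\infty$ uniformly in $\epsilon$, the same bound holds for $k$. $\square$

### A.5 Proof of Lemma 2

Let $(x_j,T_j)$, $j\le n$, be independent copies of $(x,T)$. Put $V_t=\sum_{j\le t}T_j$, and let $p_t$ be its mass function. On the support of $p_t$, define

$$\psi_t(V)=\mathbb E\Big[\mathcal A(V_n)-\sum_{j>t}x_j\ \Big|\ V_t=V\Big],$$

and set $\psi_t=0$ elsewhere. Then $\psi_t(V_t)-\sum_{j\le t}x_j$ is the Doob martingale of the estimation error. Its increments are orthogonal, so

$$\sum_{t=1}^n\mathbb E\big(\psi_t(V_t)-\psi_{t-1}(V_{t-1})-x_t\big)^2\le Err.\tag{10}$$

Next, the mutual information between $T_t$ and $V_t$ equals $\mathrm H(V_t)-\mathrm H(V_{t-1})$. It is also the expected relative entropy of $p_{t-1}(\cdot-T)$ from $p_t$. Relative entropy dominates squared Hellinger distance, so

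$$\sum_{t=1}^n\mathbb E\big\|\sqrt{p_{t-1}(\cdot-T)}-\sqrt{p_t}\big\|_2^2\le\mathrm H(V_n)\le|\Sigma|\big(1+\ln(1+nk)\big).\tag{11}$$

Define the unit vectors $\Psi_t=\sqrt{p_t}\,e^{2\pi i\psi_t}$ in $\ell^2(\mathbb Z^\Sigma)$. For every $V$,

$$\begin{aligned}\big|e^{2\pi ix}\Psi_{t-1}(V-T)-\Psi_t(V)\big|\le{}&2\pi\sqrt{p_{t-1}(V-T)}\,\big|\psi_t(V)-\psi_{t-1}(V-T)-x\big|\\&+\big|\sqrt{p_{t-1}(V-T)}-\sqrt{p_t(V)}\big|.\end{aligned}$$

By (10) and (11), some $t$ satisfies

$$\mathbb E\big\|e^{2\pi ix}\Psi_{t-1}(\cdot-T)-\Psi_t\big\|_2^2\le\gamma/4.$$

Plancherel's theorem on the torus, with normalized measure, turns this into

$$\int\mathbb E\big|e^{2\pi ix-i\langle\theta,T\rangle}\widehat\Psi_{t-1}(\theta)-\widehat\Psi_t(\theta)\big|^2d\theta\le\frac\gamma4\int|\widehat\Psi_{t-1}(\theta)|^2d\theta.$$

Hence there is a point $\theta$ with $\widehat\Psi_{t-1}(\theta)\ne0$ at which $w=\widehat\Psi_t(\theta)/\widehat\Psi_{t-1}(\theta)$ satisfies

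$$\mathbb E\big|e^{2\pi ix-i\langle\theta,T\rangle}-w\big|^2\le\gamma/4.$$

Replace $w$ by a nearest point $e^{i\theta_0}$ of the unit circle. This at most doubles its distance to any point of the circle, which proves the lemma. $\square$

### A.6 Proof of Lemma 3

Put $\sigma=(1-\varrho)/(1+\varrho)$, and consider the scaled Poisson kernel

$$\phi(t)=\sigma^2\sum_{\nu\in\mathbb Z}\varrho^{|\nu|}e^{i\nu t}\in(0,\sigma].$$

Let $M=\lceil\gamma^{-1/4}\rceil$, and let $w(\xi)=\max\{M-|\xi|,0\}/M^2$ for $\xi\in\mathbb Z$. These weights sum to $1$. Their transform $\widehat w(t)=\sum_\xi w(\xi)e^{i\xi t}$ is a Fejér kernel, and so is nonnegative. Define

$$z_\xi(T)=\phi(\xi\theta_0)\prod_{a\in T}\phi(\xi\theta_a),$$

$$X(T)=\sum_\xi w(\xi)z_\xi(T),\qquad Y(T)=\sum_\xi w(\xi)z_\xi(T)e^{i\xi\theta(T)}.$$

We bound $\mathbb EY$ from both sides.

**Lower bound.** Let $j=|T|+1$, and let $\vartheta\in\mathbb R^j$ list $\theta_0$ and the angles of the messages in $T$. Expanding the kernels gives

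$$X=\sigma^{2j}\sum_{\nu\in\mathbb Z^j}\varrho^{\|\nu\|_1}\,\widehat w(\nu\cdot\vartheta),\qquad Y=\sigma^{2j}\sum_{\nu\in\mathbb Z^j}\varrho^{\|\nu-\mathbf 1\|_1}\,\widehat w(\nu\cdot\vartheta).$$

All terms are nonnegative. Therefore $Y\ge\varrho^jX$, and the term $\nu=0$ shows that $X\ge\sigma^{2j}$. Also $X\le\sigma^j$, because $\phi\le\sigma$.

By Jensen's inequality, $W:=\mathbb EX\ge\sigma^{2\bar k}$. Let $\mathbb E_*$ denote expectation after reweighting by $X/W$. Then $\mathbb E_*\sigma^{-j}\le1/W\le\sigma^{-2\bar k}$, so Jensen's inequality gives $\mathbb E_*j\le2\bar k$. One more application gives

$$\mathbb EY\ge W\,\mathbb E_*\varrho^j\ge W\varrho^{2\bar k}.\tag{12}$$

**Upper bound.** Put $g_\xi(x)=\mathbb E[z_\xi(T)\mid x]$ and $\bar g_\xi=\mathbb Eg_\xi(x)$. The expectation of $\prod_{a\in V}\phi(\xi\theta_a)$ over the view factors over the participants, and every factor is positive. As observed in [11], pure DP therefore implies $g_\xi(x)\ge e^{-\epsilon}g_\xi(x')$ for all $x,x'$. In particular, $g_\xi(x)\ge e^{-\epsilon}\bar g_\xi$.

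For $\xi\ne0$, we have $\mathbb Ee^{2\pi i\xi x}=0$, so

$$\big|\mathbb E[g_\xi(x)e^{2\pi i\xi x}]\big|=\big|\mathbb E[(g_\xi(x)-e^{-\epsilon}\bar g_\xi)e^{2\pi i\xi x}]\big|\le(1-e^{-\epsilon})\bar g_\xi.$$

The term $\xi=0$ contributes at most $1/M$ to $\mathbb EY$. Furthermore, $z_\xi\le1$ and

$$|e^{i\xi\theta(T)}-e^{2\pi i\xi x}|\le|\xi|\,|e^{i\theta(T)}-e^{2\pi ix}|.$$

Thus replacing $\theta(T)$ by $2\pi x$ in the exponential changes $\mathbb EY$ by at most $M\sqrt\gamma$. Altogether,

$$\mathbb EY\le(1-e^{-\epsilon})W+\frac1M+M\sqrt\gamma\le(1-e^{-\epsilon})W+3\gamma^{1/4}.$$

Combine this with (12), divide by $W$, and use $W\ge\sigma^{2\bar k}$. $\square$

### A.7 Proof of Theorem 4

Use $\epsilon_0=(1-1/\ln n)\epsilon/\sqrt D$ and $\eta=\epsilon/(D\ln n)$ in every coordinate. Both lie in the permitted ranges. Changing one gradient changes the rescaled vector by at most $\sqrt D$ in $\mathcal L_1$ norm. By Theorem 2 and independence across coordinates, the privacy loss is at most $\epsilon_0\sqrt D+D\eta=\epsilon$.

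Undoing the rescaling multiplies the squared error by $4$. The total is at most

$$\frac{8D}{\epsilon_0^2}\Big(1+\frac3n\Big)=(8+o(1))\frac{D^2}{\epsilon^2}.$$

Each coordinate uses $O(\log n)$ messages, and its tag adds $\lceil\log_2D\rceil$ bits to each. $\square$

## Appendix B USEFUL LEMMATA

We keep the parameters of Section 3.2. The arguments here are standard. They are, in order, a random construction as in [1], a large-values estimate of Halász–Montgomery type, and an equidistribution estimate using the Fejér kernel.

**Lemma 4.** *Independent uniform values $v_1,\dots,v_d$ satisfy (2) with probability at least $1/2$.*

*Proof.* Apply Hoeffding's inequality to the real and imaginary parts, and take a union bound over $\xi\ne0$. The failure probability is at most $4Qe^{-d\beta^2/4}\le4e^{-L}$. $\square$

Condition (2) can be checked with $O(Qd)$ arithmetic operations. The values are then fixed, so privacy does not depend on a random setup succeeding.

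**Lemma 5.** *Let $z$ be a distribution on $[d]$ with $\max_az_a\le K/d$, where $K\le2L^2$. Then $m$ independent samples from $z$ have any prescribed total value with probability at most $2L^4/Q$.*

*Proof.* Put $\widehat z(\xi)=\sum_az_a\omega^{\xi v_a}$. Let $\Xi$ be the set of frequencies with $|\widehat z(\xi)|^2\ge2K\beta$, and let $u=|\Xi|$. Choose unit complex numbers $c_\xi$ with $c_\xi\widehat z(\xi)=|\widehat z(\xi)|$. By Cauchy–Schwarz and (2),

$$2K\beta u^2\le\Big|\sum_az_a\sum_{\xi\in\Xi}c_\xi\omega^{\xi v_a}\Big|^2\le\frac Kd\sum_a\Big|\sum_{\xi\in\Xi}c_\xi\omega^{\xi v_a}\Big|^2\le K(u+\beta u^2).$$

Thus $u\le1/\beta=L^4$. Since $2K\beta\le1/L$ and $m\ln L\ge2L$,

$$\sum_\xi|\widehat z(\xi)|^m\le L^4+QL^{-m/2}\le2L^4.$$

Fourier inversion completes the proof. $\square$

**Lemma 6.** *Let $z$ be a distribution on $[d]$ with $\max_az_a\le K/d$, where $K$ is a positive integer and $10K\le L$. For every nonzero $\xi\in\mathbb Z_Q$ and every real $\varphi$,*

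$$\mathbb E_{a\sim z}\big|\cos\pi(\xi v_a/Q-\varphi)\big|\le1-\frac1{200K^2}.$$

*Proof.* Put $H=10K$ and $t_a=\xi v_a/Q-\varphi$. Let

$$F(t)=\Big|\frac1H\sum_{j=0}^{H-1}e^{2\pi ijt}\Big|^2.$$

Since $Q$ is prime and $H\le Q$, we have $j\xi\ne0$ for $0<|j|<H$. By (2), the uniform average of $F(t_a)$ is at most $1/H+\beta\le2/H$.

If $t$ is within $1/(2H)$ of an integer, then $F(t)\ge4/\pi^2\ge2/5$. So at most a $5/H$ fraction of the symbols have $t_a$ this close to an integer. Their probability under $z$ is at most $1/2$. Every other symbol satisfies

$$|\cos\pi t_a|\le\cos\frac\pi{2H}\le1-\frac1{H^2}.$$

The expectation is therefore at most $1-1/(2H^2)$. $\square$
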